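\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Lpa}{L_{\mathrm{pa}}}
\newcommand{\Tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\numberwithin{equation}{section}

\title{A Short Proof of the Error Bound for\\ Partial Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the Frobenius norm error bound
of Yuan and Zhang for the $\ell_1$-penalized partial Gaussian graphical
model. An exact expansion of the loss shows that one random matrix
controls both its gradient and its curvature. This matrix has to be
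tested on only finitely many vectors, so a chi-square tail bound is all
the probability theory that is needed. We recover the deterministic
theorem and its high-probability form with the original constants, the
latter under fewer conditions on the sample size.
\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent samples of a centered Gaussian
vector $(Y;X)\in\bR^p\times\bR^q$ with precision matrix $\Omega^*$. The
edges of its graphical model that touch the response $Y$ are encoded by
the first $p$ rows $\Theta^*=(\Omega^*_{yy},\Omega^*_{yx})$ of
$\Omega^*$. The partial Gaussian graphical model (pGGM) of \citet{YZ}
estimates these rows by a convex program in which $\Omega_{xx}$ does not
appear. Their main result (Theorem~1, made explicit in Corollary~1; we
use the numbering of the arXiv version) gives
\[
\|\hat\Theta-\Theta^*\|_F=O\Big(\sqrt{s\log(p+q)/n}\Big)
\]
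with high probability, where $s$ is the number of nonzero entries of
$\Theta^*$. The block $\Omega^*_{xx}$ may be dense.

The original proof goes through four propositions and five lemmas. Most
of the work is a lower bound on the curvature of the loss. The Hessian
is evaluated at an unknown intermediate point, and its cross term is
absorbed by a weighted trace inequality and a spectral perturbation
bound. The error is then sorted into sparse blocks, to which a quoted
restricted isometry property (RIP) is applied. The gradient is bounded
by a separate argument.

In this paper we base the whole analysis on one matrix $M$, the
conditional expectation of the sample covariance given the observed
$X$'s. The resulting proof is simpler in the following respects:
\begin{itemize}
\item \textbf{Exact remainder:} The Taylor remainder of the loss is a sum
of two nonnegative terms, which together dominate a quadratic form in
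$M$. There is no intermediate point, no cross term and no perturbation
bound.
\item \textbf{Finitely many test vectors:} The lower bound on this form
follows by averaging inequalities on a finite set of integer vectors. We
need no RIP, no sorting into blocks, and no theorem on the eigenvalues of
random matrices.
\item \textbf{One tail bound:} The gradient is read off from the
difference between the sample covariance and $M$. A single scalar
inequality therefore handles both the gradient and the curvature.
\end{itemize}

\subsection{Related Work}

The same conditional likelihood was used by \citet{SK}, and later by
\citet{Zhu} with a non-convex penalty. \citet{WK} proved element-wise
bounds for it under a mutual incoherence condition, which is not assumed
here. The closest later analysis that we know of is that of \citet{OJP}.
They extend the bound of Yuan and Zhang to an additional structural
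penalty and follow the original line of proof. In a study of algorithms,
\citet{ZF} show that the loss is self-concordant, and write its Hessian
in terms of a block matrix which is our $M$ with one of its two summands
doubled. Our remainder bound has the shape familiar from self-concordance,
but we obtain it by expanding a square. The use of an integral remainder
for the log-determinant is as in \citet{RBLZ}.

The passage from curvature to estimation error is the standard argument
for decomposable penalties \citep{NRWY}, also used by Yuan and Zhang. We
shorten it by rescaling the remainder alone, so that the basic
inequality is derived only once, and we claim no new idea in this step.
Bounding covariance entries by polarization and chi-square tails is also
taken from their paper.

Lower bounds on Gaussian quadratic forms with an $\ell_1$ correction
were proved by \citet{RWY} through Gaussian comparison inequalities.
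Our averaging step is Maurey's empirical method \citep{Pisier}, in the
form used by \citet[Lemma~5.1]{Oliveira} to prove his transfer principle;
see also \citet{LM}. That principle assumes a lower bound on all sparse
vectors, which must be supplied by a separate uniform estimate. We
observe that the averaging uses only finitely many of these vectors, so
that a union bound can replace the uniform estimate.

\subsection{Notation}

Throughout, $d=p+q$ and $A$ denotes a matrix.
\begin{itemize}
\item $|A|_1$, $|A|_\infty$, $\|A\|_F$: the $\ell_1$-, $\ell_\infty$- and
$\ell_2$-norms of the entries of $A$.
\item $\langle A,A'\rangle=\Tr(A^\top A')$: the trace inner product.
\item $\lambda_{\min}(A)$, $\lambda_{\max}(A)$: the extreme eigenvalues of
a symmetric $A$.
\item $A^-$: the matrix $A$ with its diagonal set to zero.
\item $A_S$, $A_{\bar S}$: the parts of $A$ inside and outside an index
set $S$.
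\item $e_1,\dots,e_d$: the coordinate vectors of $\bR^d$.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:model} recalls the estimator and expands its loss.
Section~\ref{sec:analysis} contains the error bounds, and
Section~\ref{sec:conclusion} concludes. The proofs not given in the text
are in Appendix~\ref{app:proofs}.

\section{Sparse Partial Precision Matrix Estimation}\label{sec:model}

\subsection{Partial Gaussian Graphical Model}

Let $Z^{(i)}=(Y^{(i)};X^{(i)})$, $1\le i\le n$, be independent
$\mathcal N(0,\Sigma^*)$ vectors, where $\Sigma^*=(\Omega^*)^{-1}\succ0$,
and let $\Sigma^n=n^{-1}\sum_i Z^{(i)}Z^{(i)\top}$. For a $p\times d$
matrix $\Theta=(\Omega_{yy},\Omega_{yx})$ with $\Omega_{yy}$ symmetric
positive definite, the loss and the penalty are
\begin{align*}
\Lpa(\Theta)&=-\log\det\Omega_{yy}+\langle\Sigma^n_{yy},\Omega_{yy}\rangle
+2\langle\Sigma^n_{yx},\Omega_{yx}\rangle
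+\Tr(\Sigma^n_{xx}\Omega_{yx}^\top\Omega_{yy}^{-1}\Omega_{yx}),\\
R_e(\Theta)&=\lambda_n|\Omega_{yy}^-|_1+\rho_n|\Omega_{yx}|_1,
\qquad\lambda_n,\rho_n>0 .
\end{align*}
The estimator $\hat\Theta$ is any global minimizer of $\Lpa+R_e$. We
write $S$ for the support of $\Theta^*$ and put $s=|S|$. Note that $S$
contains the diagonal of $\Omega^*_{yy}$.

\subsection{Expansion of the Loss}

Put $Q=\Omega^*_{yy}$ and $\omega=\lambda_{\max}(Q)$. Let
$\Gamma=-Q^{-1}\Omega^*_{yx}$ be the matrix of regression coefficients
of $Y$ on $X$, and let
$J=\left[\begin{smallmatrix}\Gamma\\ I\end{smallmatrix}\right]\in\bR^{d\times q}$.
Block inversion gives the first formula below, and the second defines $M$:
\begin{equation}\label{eq:M}
\Sigma^*=\diag(Q^{-1},0)+J\Sigma^*_{xx}J^\top,\qquad
M:=\diag(Q^{-1},0)+J\Sigma^n_{xx}J^\top .
\end{equation}
The noise level of Yuan and Zhang is
$\gamma_n=\max\{|A_n|_\infty,|B_n|_\infty\}$, where
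\begin{equation}\label{eq:AB}
\begin{aligned}
A_n&:=\Sigma^n_{yy}-\Sigma^*_{yy}-\Gamma(\Sigma^n_{xx}-\Sigma^*_{xx})\Gamma^\top
=(\Sigma^n-M)_{yy},\\
B_n&:=2\big(\Sigma^n_{yx}-\Sigma^*_{yx}-\Gamma(\Sigma^n_{xx}-\Sigma^*_{xx})\big)
=2(\Sigma^n-M)_{yx}.
\end{aligned}
\end{equation}
Call $\Delta=(U,V)\in\bR^{p\times p}\times\bR^{p\times q}$
\emph{feasible} if $U$ is symmetric and $Q+U\succ0$. For such $\Delta$, set
\[
D(\Delta)=\Lpa(\Theta^*+\Delta)-\Lpa(\Theta^*)-\langle\nabla\Lpa(\Theta^*),\Delta\rangle .
\]

\begin{proposition}\label{prop:expand}
The loss $\Lpa$ is convex, $\nabla\Lpa(\Theta^*)=(A_n,B_n)$, and every
feasible $\Delta$ satisfies
\[
D(\Delta)\ge\frac{\Tr(\Delta M\Delta^\top)}{2(\omega+\|\Delta\|_F)}\ge0 .
\]
\end{proposition}

This is proved in Appendix~\ref{app:expand}. It holds for every sample,
and $\Delta$ need not be small.

\section{Theoretical Analysis}\label{sec:analysis}

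Curvature is measured as in \citet{YZ}.

\begin{definition}[\textbf{Local Restricted Strong Convexity}]
Let $\alpha=3\max\{\lambda_n,\rho_n\}/\min\{\lambda_n,\rho_n\}$, and let
$\mathcal C$ be the cone $\{\Delta:|\Delta_{\bar S}|_1\le\alpha|\Delta_S|_1\}$.
For $r>0$, put
\[
\beta(\Theta^*;r,\alpha)=\inf\big\{D(\Delta)/\|\Delta\|_F^2:\
\Delta\in\mathcal C\text{ feasible},\ 0<\|\Delta\|_F\le r\big\}.
\]
\end{definition}

Fix $c_0\ge2$ and $\eta\in(0,1)$, and write
\[
t=\log(10d^2/\eta),\qquad\sigma^2=\max_j\Sigma^*_{jj},\qquad
\mu=\lambda_{\min}(\Sigma^*),\qquad K=\sigma^2/\mu\ge1 .
\]
The next proposition, proved in Appendix~\ref{app:prob}, is all that we
need to know about the sample.

\begin{proposition}\label{prop:prob}
Let $k\ge2$ be an integer and let $n\ge64kt$. With probability at least
$1-\eta$, we have $\gamma_n\le16\sigma^2\sqrt{t/n}$ and
\begin{equation}\label{eq:RE}
v^\top Mv\ge\frac12\,v^\top\Sigma^*v-\frac{\sigma^2}{k-1}\|v\|_1^2
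\qquad\text{for all }v\in\bR^d .
\end{equation}
\end{proposition}

The deterministic bound below is Theorem~1 of \citet{YZ}. Its proof is
in Appendix~\ref{app:det}.

\begin{theorem}\label{thm:det}
Let $\lambda_n,\rho_n\in[2\gamma_n,c_0\gamma_n]$, and let $r,b>0$ satisfy
$\beta(\Theta^*;r,\alpha)\ge b$. If $1.5c_0b^{-1}\gamma_n\sqrt s<r$, then
\[
\|\hat\Theta-\Theta^*\|_F\le1.5c_0b^{-1}\gamma_n\sqrt s .
\]
\end{theorem}

Together these statements give the rate of convergence.

\begin{corollary}\label{cor:rate}
Suppose that $\delta_n:=384c_0K\sqrt{st/n}<1$. With probability at least
$1-\eta$, for all $\lambda_n,\rho_n\in[2\gamma_n,c_0\gamma_n]$,
\[
\|\hat\Theta-\Theta^*\|_F\le\omega\,\delta_n .
\]
\end{corollary}

\begin{proof}
Take $k=1+\lceil16c_0^2Ks\rceil\le17c_0^2Ks$. Then $\delta_n<1$ implies
$n\ge64kt$, and we may work on the event of Proposition~\ref{prop:prob}.
Since $1+\alpha\le1+1.5c_0\le2c_0$, every $\Delta\in\mathcal C$ has
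$|\Delta|_1\le2c_0\sqrt s\,\|\Delta\|_F$. Summing \eqref{eq:RE} over the
rows of such a $\Delta$ gives
\[
\Tr(\Delta M\Delta^\top)\ge\frac\mu2\|\Delta\|_F^2-\frac{\sigma^2}{k-1}|\Delta|_1^2
\ge\frac\mu4\|\Delta\|_F^2 .
\]
By Proposition~\ref{prop:expand},
$\beta(\Theta^*;\omega,\alpha)\ge b:=\mu/(16\omega)$. Theorem~\ref{thm:det}
now applies with $r=\omega$, because
$1.5c_0b^{-1}\gamma_n\sqrt s\le\omega\delta_n<\omega$.
\end{proof}

It remains to check that nothing has been lost in the constants. Let
$h=\lambda_{\max}(\Omega^*_{yx}\Sigma^*_{xx}\Omega^{*\top}_{yx})$,
$\kappa=h/\lambda_{\min}(Q)$ and $\nu=\lambda_{\min}(\Sigma^*_{xx})$. The
constants of Yuan and Zhang are $\rho_-=0.5\min\{\omega^{-1},\nu\}$,
$\rho_+=1.5\lambda_{\max}(\Sigma^*_{xx})$ and
\begin{gather*}
\beta_0=\frac{\rho_-}{40\omega}\min\Big\{2,\frac3{8\kappa}\Big\},\qquad
r_0=\min\Big\{0.5\lambda_{\min}(Q),\,0.13\sqrt{h/\rho_+}\Big\},\\
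\gamma_0=16\Big[\sigma^2+\max_i(\Gamma\Sigma^*_{xx}\Gamma^\top)_{ii}\Big].
\end{gather*}

\begin{corollary}\label{cor:YZ}
Suppose that $r_0>0$ and $n>(1.5c_0\gamma_0)^2(r_0\beta_0)^{-2}st$. With
probability at least $1-\eta$, for all
$\lambda_n,\rho_n\in[2\gamma_n,c_0\gamma_n]$,
\[
\|\hat\Theta-\Theta^*\|_F\le1.5c_0\beta_0^{-1}\gamma_0\sqrt{st/n}.
\]
\end{corollary}

\begin{proof}
The Schur complement formula gives
$\Omega^*=\Theta^{*\top}Q^{-1}\Theta^*+\diag(0,(\Sigma^*_{xx})^{-1})$.
The largest eigenvalue of the first summand equals
$\lambda_{\max}(Q+Q^{-1/2}\Omega^*_{yx}\Omega^{*\top}_{yx}Q^{-1/2})
\le\omega+\kappa/\nu$. Hence
$1/\mu\le\omega+(\kappa+1)/\nu\le(2+\kappa)/(2\rho_-)$, and
\[
\beta_0\le\frac{\mu(2+\kappa)}{80\omega}\min\Big\{2,\frac3{8\kappa}\Big\}
\le\frac{\mu}{80\omega}\Big(4+\frac38\Big)\le\frac\mu{16\omega}.
\]
As $\gamma_0\ge16\sigma^2$, we obtain
$\omega\delta_n\le1.5c_0\beta_0^{-1}\gamma_0\sqrt{st/n}<r_0\le\omega$.
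Now apply Corollary~\ref{cor:rate}.
\end{proof}

Corollary~\ref{cor:YZ} contains Corollary~1 of \citet{YZ}. That statement
has the same error bound, but it places two more lower bounds on $n$ and
holds with probability $1-e^{-c_2n}-\eta$ for an unspecified $c_2>0$.
Its sample size condition cannot be met when $r_0=0$, that is, when
$\Omega^*_{yx}=0$. Corollary~\ref{cor:rate} covers this case too. When
the spectral quantities are regarded as constants, the required sample
size has the same order $s\log(d/\eta)$ in both papers, since $s\ge p$.

\section{Conclusion}\label{sec:conclusion}

The error bound for pGGM follows from three short steps: (i) an exact
expansion of the loss in terms of $M$; (ii) a union bound over finitely
many chi-square variables, followed by an average; and (iii) one basic
inequality for the penalized objective. The distribution of the sample
enters only in step (ii), through a scalar tail bound. The rate obtained
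in this way depends on the model only through $s$, $d$, $K$ and
$\lambda_{\max}(\Omega^*_{yy})$.

\begin{thebibliography}{99}

\bibitem[Laurent and Massart(2000)]{LauMas}
Laurent, B. and Massart, P.
Adaptive estimation of a quadratic functional by model selection.
\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem[Lecu\'e and Mendelson(2017)]{LM}
Lecu\'e, G. and Mendelson, S.
Sparse recovery under weak moment assumptions.
\emph{Journal of the European Mathematical Society}, 19(3):881--904, 2017.

\bibitem[Negahban et~al.(2012)]{NRWY}
Negahban, S., Ravikumar, P., Wainwright, M.~J., and Yu, B.
A unified framework for high-dimensional analysis of $M$-estimators with
decomposable regularizers.
\emph{Statistical Science}, 27(4):538--557, 2012.

\bibitem[Okome Obiang et~al.(2021)]{OJP}
Okome Obiang, E., J\'ez\'equel, P., and Pro\"ia, F.
A partial graphical model with a structural prior on the direct links
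between predictors and responses.
\emph{ESAIM: Probability and Statistics}, 25:298--324, 2021.

\bibitem[Oliveira(2013)]{Oliveira}
Oliveira, R.~I.
The lower tail of random quadratic forms, with applications to ordinary
least squares and restricted eigenvalue properties.
arXiv:1312.2903, 2013.

\bibitem[Pisier(1981)]{Pisier}
Pisier, G.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, \'Ecole
Polytechnique, 1981.

\bibitem[Raskutti et~al.(2010)]{RWY}
Raskutti, G., Wainwright, M.~J., and Yu, B.
Restricted eigenvalue properties for correlated Gaussian designs.
\emph{Journal of Machine Learning Research}, 11:2241--2259, 2010.

\bibitem[Rothman et~al.(2008)]{RBLZ}
Rothman, A.~J., Bickel, P.~J., Levina, E., and Zhu, J.
Sparse permutation invariant covariance estimation.
\emph{Electronic Journal of Statistics}, 2:494--515, 2008.

\bibitem[Sohn and Kim(2012)]{SK}
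Sohn, K.-A. and Kim, S.
Joint estimation of structured sparsity and output structure in
multiple-output regression via inverse-covariance regularization.
In \emph{AISTATS}, 2012.

\bibitem[Wytock and Kolter(2013)]{WK}
Wytock, M. and Kolter, J.~Z.
Sparse Gaussian conditional random fields: Algorithms, theory, and
application to energy forecasting.
In \emph{ICML}, pp.~1265--1273, 2013.

\bibitem[Yuan and Zhang(2012)]{YZ}
Yuan, X.-T. and Zhang, T.
Partial Gaussian graphical model estimation.
arXiv:1209.6419, 2012. Journal version in
\emph{IEEE Transactions on Information Theory}, 60(3):1673--1687, 2014.

\bibitem[Zhao and Feng(2026)]{ZF}
Zhao, H. and Feng, H.
Convex reparameterization and self-concordant algorithms for multivariate
regression with covariance estimation.
arXiv:2608.18441, 2026.

\bibitem[Zhu(2020)]{Zhu}
Zhu, Y.
A convex optimization formulation for multivariate regression.
In \emph{NeurIPS}, 2020.

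\end{thebibliography}

\appendix

\section{Technical Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:expand}}\label{app:expand}

\begin{proof}
Let $\Delta=(U,V)$ be feasible. Put $W=\Delta J=U\Gamma+V$, and
$Q_\tau=Q+\tau U\succ0$ for $0\le\tau\le1$. We expand the two nonlinear
terms of $\Lpa$. Since $Q_\tau^{-1}=Q^{-1}-\tau Q_\tau^{-1}UQ^{-1}$, the
increment of $-\log\det\Omega_{yy}$ is
\[
-\int_0^1\Tr(Q_\tau^{-1}U)\,d\tau
=-\Tr(Q^{-1}U)+\int_0^1\tau\,\Tr(Q_\tau^{-1}UQ^{-1}U)\,d\tau .
\]
Since $\Omega^*_{yx}+V=W-Q_1\Gamma$, the increment of
$\Omega_{yx}^\top\Omega_{yy}^{-1}\Omega_{yx}$ is
\[
(W-Q_1\Gamma)^\top Q_1^{-1}(W-Q_1\Gamma)-\Gamma^\top Q\Gamma
=-\Gamma^\top U\Gamma-\Gamma^\top V-V^\top\Gamma+W^\top Q_1^{-1}W .
\]
The part of $\Lpa(\Theta^*+\Delta)-\Lpa(\Theta^*)$ that is linear in
$\Delta$ is therefore
\[
\langle\Sigma^n_{yy}-Q^{-1}-\Gamma\Sigma^n_{xx}\Gamma^\top,U\rangle
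+2\langle\Sigma^n_{yx}-\Gamma\Sigma^n_{xx},V\rangle
=\langle A_n,U\rangle+\langle B_n,V\rangle ,
\]
and what is left, of order $\|\Delta\|_F^2$ near zero, is
\[
D(\Delta)=\int_0^1\tau\,\Tr(Q_\tau^{-1}\,UQ^{-1}U)\,d\tau
+\Tr(Q_1^{-1}\,W\Sigma^n_{xx}W^\top).
\]
The matrices $UQ^{-1}U$ and $W\Sigma^n_{xx}W^\top$ are positive
semidefinite, and their sum is $\Delta M\Delta^\top$ by \eqref{eq:M}. The
lower bound follows from $Q_\tau^{-1}\succeq(\omega+\|\Delta\|_F)^{-1}I$.
Finally, the expansion used only $Q\succ0$, so the remainder is
nonnegative at every base point in the domain. Thus $\Lpa$ is convex.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:prob}}\label{app:prob}

For $z>0$, each of the events $\chi_n^2-n\ge2\sqrt{nz}+2z$ and
$\chi_n^2-n\le-2\sqrt{nz}$ has probability at most $e^{-z}$
\citep[Lemma~1]{LauMas}. Taking $z=n\epsilon^2/16$ gives
\[
\Pr\big[\,|\chi_n^2/n-1|>\epsilon\,\big]\le2e^{-n\epsilon^2/16},
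\qquad0<\epsilon\le1 .
\]

\begin{proof}
Fix $u\in\bR^d$ and $N\in\{\Sigma^n,M\}$. The variable
$u^\top(N-\Sigma^*)u$ has the law of $w(\chi_n^2/n-1)$. Here
$w=u^\top\Sigma^*u$ if $N=\Sigma^n$, while \eqref{eq:M} gives
$w=u^\top J\Sigma^*_{xx}J^\top u\le u^\top\Sigma^*u$ if $N=M$. So the
inequality
\begin{equation}\label{eq:test}
|u^\top(N-\Sigma^*)u|\le\epsilon\,u^\top\Sigma^*u
\end{equation}
fails with probability at most $2e^{-n\epsilon^2/16}$. We require it in
the following cases:
\begin{itemize}
\item[(a)] $\epsilon=4\sqrt{t/n}\le1/2$, both choices of $N$, and
$u=e_i\pm e_j$ (up to sign, $d^2$ nonzero vectors);
\item[(b)] $\epsilon=1/2$, $N=M$, and $u$ a sum of $k$ elements of
$\{\pm e_1,\dots,\pm e_d\}$, with repetitions allowed (at most $(2d)^k$
vectors).
\end{itemize}
Since $n/64\ge kt$, the total probability of failure is at most
\[
4d^2e^{-t}+2(2de^{-t})^k=0.4\eta+2\big(\eta/(5d)\big)^k<\eta .
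\]
Fix a sample for which \eqref{eq:test} holds in all these cases.

Write $4(N-\Sigma^*)_{ij}$ as the difference of the values of the
quadratic form at $e_i+e_j$ and $e_i-e_j$. Then (a) gives
$|N-\Sigma^*|_\infty\le4\sigma^2\sqrt{t/n}\le\sigma^2/2$. By
\eqref{eq:AB},
\[
\gamma_n\le2|\Sigma^n-M|_\infty\le16\sigma^2\sqrt{t/n}.
\]
It also follows that $H=M-\Sigma^*/2$ has diagonal entries at most
$\sigma^2$.

To prove \eqref{eq:RE} we may assume $\|v\|_1=1$. Let $u$ be the sum of
$k$ independent random vectors, each equal to $\mathrm{sign}(v_j)e_j$
with probability $|v_j|$, and hence of mean $v$. By (b), every value of
$u$ satisfies $u^\top Hu\ge0$. Averaging over $u$, we get
\[
0\le\bE\,u^\top Hu=k(k-1)\,v^\top Hv+k\sum_j|v_j|H_{jj}
\le k(k-1)\,v^\top Hv+k\sigma^2 ,
\]
which is \eqref{eq:RE}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}\label{app:det}

\begin{proof}
Let $\Delta=\hat\Theta-\Theta^*$, which we may assume to be nonzero, and
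let $\lambda_-\le\lambda_+$ be $\lambda_n,\rho_n$ in increasing order.
The weights in $R_e$ are at most $\lambda_+$ on $S$, and at least
$\lambda_-$ on $\bar S$, where $\Theta^*$ vanishes. Also
$|\nabla\Lpa(\Theta^*)|_\infty=\gamma_n\le\lambda_-/2$. The optimality of
$\hat\Theta$ thus gives
\[
0\le D(\Delta)\le\gamma_n|\Delta|_1+R_e(\Theta^*)-R_e(\hat\Theta)
\le1.5\lambda_+|\Delta_S|_1-0.5\lambda_-|\Delta_{\bar S}|_1 .
\]
This shows both that $\Delta\in\mathcal C$ and that
$D(\Delta)\le1.5c_0\gamma_n\sqrt s\,\|\Delta\|_F$. Put
$\tau=\min\{1,r/\|\Delta\|_F\}$. Since $D$ is convex and $D(0)=0$,
\[
b\|\tau\Delta\|_F^2\le D(\tau\Delta)\le\tau D(\Delta)
\le1.5c_0\gamma_n\sqrt s\,\|\tau\Delta\|_F .
\]
Hence $\min\{\|\Delta\|_F,r\}=\|\tau\Delta\|_F\le1.5c_0b^{-1}\gamma_n\sqrt s<r$,
so the minimum equals $\|\Delta\|_F$.
\end{proof}

\end{document}
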